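# The Minimax Cost of Learning Where to Attend: Transformers without Well-Separated Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise $\gamma$-smooth functions model dynamic feature extraction: the tokens in a window of radius $V$ are sorted by an unknown importance function, and a smooth function is applied to the sorted list. Known rates for this class depend on $V$ only logarithmically and do not involve the smoothness of the importance function. They assume a deterministic gap between importance scores, which fails for independent tokens. We remove this assumption and determine the statistical cost of selection up to subpolynomial factors. For independent $d$-dimensional tokens and a tokenwise importance function of smoothness $b\ge2$, the cost with $N$ training windows is

$$\max\Big\{\big(V^{d-b}/N^{b}\big)^{\frac1{b+d}},\ \big(V^{d-2}/N^{b}\big)^{\frac1{b+d-2}}\Big\}\wedge1 .$$

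Thus about $V^{(d-2)/b}$ windows are needed to learn at all, and for $b>d\ge3$ a longer window first helps and then hurts. We also treat anisotropic smoothness and importance functions of an infinite context. The rates are attained by least squares over Transformers with two blocks.

## 1. Introduction

A Transformer can decide from its input which tokens to read. Takakura & Suzuki (2023) formalized this through targets $f\circ\Pi$, where $\Pi$ sorts $2V+1$ tokens by an importance function $\mu$, and both $f$ and $\mu$ are unknown. Their Theorem 5.5 bounds the risk from $n$ sequences by $n^{-2a^\dagger/(2a^\dagger+1)}$ times powers of $\log n$ and $\log V$, where $a^\dagger$ is the effective smoothness of $f$. In this bound, learning where to attend is essentially free.

The theorem assumes that $\mu$ is *well-separated*: on every input, the $i$-th and $(i+1)$-th largest scores differ by at least $ci^{-\beta}$. Later results for state space models (Nishikawa & Suzuki, 2025) and in-context learning (Kim et al., 2024) keep this assumption. However, all scores tie on a constant sequence, so the assumption excludes every input law with full support. For independent scores with a density, the gaps can be of order $1/V$, even at the top of the list.

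We ask what it costs to learn the importance function when near-ties occur at this natural frequency. Our contributions are the following.

- We identify a selection term in the risk and prove upper and lower bounds with matching exponents. It is polynomial in $V$, and it persists when $f$ is known and the labels are noiseless.
- For tokenwise importance with smoothness $b_1\le\dots\le b_d$ and $b_{d-1}\ge2$, the number of windows needed for constant accuracy is $V^{1/b_1+\dots+1/b_{d-2}+o(1)}$. Exactly the two smoothest coordinates drop out.
- We show that one attention layer and an FNN extract the $k$ most important tokens with $\mathrm{poly}(k,\log V)$ parameters, however small the gaps are.

### 1.1. Other Related Works

For fixed $V$, the selection term has the exponent familiar from boundary estimation (Korostelev & Tsybakov, 1993; Mammen & Tsybakov, 1999) and from deep learning of piecewise smooth functions (Imaizumi & Fukumizu, 2019). Our replacement for separation is a margin condition in that tradition. The new issue is the joint dependence on $V$ and the sample size. Counting cells near a maximum is the idea behind the zooming and near-optimality dimensions of bandit theory (Kleinberg et al., 2008; Bubeck et al., 2011).

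Edelman et al. (2022) bound the capacity of norm-constrained Transformers with only logarithmic dependence on the length. This is compatible with our lower bounds, because here the required network grows with $V$. Wang et al. (2024) study gradient descent on a selection task in which the input specifies the relevant positions.

### 1.2. Notations

We write $[m]=\{1,\dots,m\}$, $\Sigma_j$ for the shift by $j$, and $\ell(t)=t\log(e/t)$ for $0<t\le1$. Constants never depend on $n,m,V$ or the accuracy $\varepsilon$. The relation $x\lessapprox y$ means that $x\le C_\eta(V/\varepsilon)^\eta y$ for every $\eta>0$. In risk bounds, $nmV$ replaces $V/\varepsilon$.

## 2. Problem Settings

### 2.1. Non-parametric Regression Problems

An input is a sequence $X=(x_j)_{j\in\mathbb Z}$ of tokens in $[0,1]^d$ with a shift-invariant law $P_X$. We observe $n$ independent inputs and the labels

$$Y^{(i)}_j=F^\circ_j(X^{(i)})+\xi^{(i)}_j,\qquad i\in[n],\ j\in[m],$$

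where $F_j^\circ=F_0^\circ\circ\Sigma_j$, and the noises are i.i.d. $N(0,\sigma^2)$ and independent of the inputs. The risk is

$$\mathcal R(\hat F,F^\circ)=\mathbb E\|\hat F-F^\circ\|^2,\qquad \|G\|^2=\frac1m\sum_{j=1}^m\|G_j\|_{2,P_X}^2 .$$

An ERM estimator minimizes the sum of squared residuals over a given class.

### 2.2. Transformer Architecture

We use the architecture of Takakura & Suzuki (2023). Tokens are embedded in $\mathbb R^D$ as $Ex_j+p_j$, where $p_j$ is a fixed positional encoding. Each of $M$ blocks applies an attention layer

$$z_j\mapsto z_j+\sum_{h=1}^H O_h\sum_{|j'-j|\le U}w^h_{jj'}z_{j'},\qquad w^h_{j\cdot}=\operatorname{Softmax}\big(\langle K_hz_{j'},Q_hz_j\rangle\big)_{|j'-j|\le U},$$

and then a position-wise ReLU network (FNN) with depth at most $L$, width at most $W$ and at most $S$ nonzero parameters. Block $i$ has window $U=U_i$, and all parameters are bounded by $B$. The class $\mathcal T_R$ consists of these networks with outputs clipped to $[-R,R]$.

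Their Theorem 5.3 states that, if $B\ge1$ and $\sup_j\|p_j\|_\infty\le B$, the uniform covering number satisfies

$$\log\mathcal N(\mathcal T_R,\delta)\lesssim M^3L(S+HD^2)\log(DHLWB/\delta).\tag{1}$$

## 3. Function Spaces

### 3.1. Anisotropic and Mixed Smoothness

Let $s=(s_c)$ be a finitely supported family of nonnegative integers indexed by input coordinates. Let $\delta_s(f)$ be the part of the Fourier series of $f$ whose frequencies $\nu$ satisfy $\lfloor2^{s_c-1}\rfloor\le|\nu_c|<2^{s_c}$ for every $c$. A positive family $a=(a_c)$ defines two kinds of smoothness:

- mixed: $\gamma(s)=\sum_ca_cs_c$, with $a^\dagger=\min_ca_c$;
- anisotropic: $\gamma(s)=\max_ca_cs_c$, with $a^\dagger=(\sum_c1/a_c)^{-1}$.

For $p\ge2$ and $\theta\ge1$, put

$$\|f\|_{\mathcal F^\gamma_{p,\theta}}=\Big(\sum_s2^{\theta\gamma(s)}\|\delta_s(f)\|_{p,P_X}^\theta\Big)^{1/\theta},\qquad f_{<T}=\sum_{\gamma(s)<T}\delta_s(f).$$

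A function is always understood to equal the sum of its blocks almost surely under the law in its norm.

### 3.2. Piecewise Smoothness without Separation

An importance function gives position $j$ the score $\mu_j=\mu_0(\Sigma_jX)$. Let $\mu_{(1)}\ge\dots\ge\mu_{(2V+1)}$ be the sorted scores of positions $-V,\dots,V$, and let $\Pi(X)$ list the corresponding tokens in this order. The piecewise $\gamma$-smooth norm $\|f\circ\Pi\|_{\mathcal P^\gamma_{p,\theta}}$ is defined as above, with $\delta_s(f)\circ\Pi$ in place of $\delta_s(f)$.

We replace separation by the following condition, where $A\ge1$ is a constant:

$$\mathbb P\big(\mu_{(i)}-\mu_{(i+1)}\le t\big)\le3AV\ell(t)\qquad(i\in[2V],\ 0<t\le1).\tag{2}$$

For independent scores, (2) follows from

$$\mathbb P(|\mu_0-\lambda|\le t)\le A\,\ell(t)\qquad(\lambda\in\mathbb R,\ 0<t\le1).\tag{3}$$

Indeed, the event in (2) forces one of the $2V+1$ scores to lie within $t$ of the $i$-th largest of the others. The same argument covers dependent scores if (3) holds conditionally on the other scores. Condition (3) holds whenever the score has a bounded density. The logarithm also admits saddle points in two variables (Lemma A.3).

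## 4. Approximation Error Analysis

**Assumption 4.1.** The target is $F_0^\circ=f\circ\Pi$, with $|f|\le R$ and $\|f\circ\Pi\|_{\mathcal P^\gamma_{p,\theta}}\le1$. Its smoothness is mixed or anisotropic, given by a fixed array $(a_{ij})_{i\in[d],j\ge1}$ with $a_{ij}\gtrsim j^\alpha$ for some $\alpha>0$, and $a^\dagger>0$.

The importance function satisfies $|\mu_0|\le1$ and $\|\mu_0\|_{\mathcal F^{\gamma'}_{\infty,\theta}}\le1$, where $\gamma'$ has its own parameter $b$. One of the following holds.

- **(C) Contextual importance.** The smoothness $\gamma'$ is mixed or anisotropic on $[d]\times\mathbb Z$. The $i$-th smallest entry of $b$ is at least $i^\alpha$, $b_{ij}\gtrsim\log(|j|+1)$, and $b^\dagger>0$. The law $P_X$ is any shift-invariant law for which (2) holds.
- **(T) Tokenwise importance.** The tokens are i.i.d. with density at least $1/A$, and $d\ge2$. The function $\mu_0$ depends only on $x_0$, has anisotropic smoothness $b_1\le\dots\le b_d$, and satisfies (3).

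Case (C) is the model of Takakura & Suzuki with (2) in place of separation. The complexity of selection at accuracy $\varepsilon$ turns out to be

$$\mathcal K(\varepsilon,V)=\begin{cases}(V/\varepsilon)^{1/b^\dagger}&\text{in case (C)},\\[4pt] \displaystyle\prod_{c\le d-2}(V/\varepsilon)^{1/b_c}\prod_{c=d-1}^{d}\max\big\{1,\ V^{-1/2}(V/\varepsilon)^{1/b_c}\big\}&\text{in case (T)}.\end{cases}$$

**Theorem 4.2.** *Let $0<\varepsilon\le1/2$ and $T=\log_2(V/\varepsilon)$. There is a class $\mathcal T_R$ with*

$$M=2,\quad U_2=V,\quad D,H,L,\log B\le CT^{C},\quad W,S\lessapprox\varepsilon^{-1/(2a^\dagger)}+\mathcal K(\varepsilon,V)$$

*such that every target satisfying Assumption 4.1 admits $F\in\mathcal T_R$ with $\|F_j-F_j^\circ\|_{2,P_X}^2\lessapprox\varepsilon$ for all $j$. The first window satisfies $\log U_1\lesssim T$ in case (C) and $U_1=1$ in case (T).*

Appendix D gives the proof, which rests on two lemmas. Scores must be resolved to precision $\varepsilon/V$, but only on the set where a token has a chance of being selected. This set has probability about $1/V$. A set of small probability can still meet every cell of a grid, and the first lemma limits how far this can happen.

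**Lemma 4.3.** *In case (T), let $h_c=2^{-T/b_c}$, and suppose $\mathbb P(\mu_0>\lambda)\lessapprox1/V$. In the grid with side lengths $1/\lceil1/h_c\rceil$, the set $\{(\mu_0)_{<T}>\lambda\}$ meets $\lessapprox\mathcal K(\varepsilon,V)$ cells.*

The number two in $\mathcal K$ has a geometric source. A twice differentiable function falls from its maximum at most quadratically, so under (3) it must fall in at least two directions. The worst case is a tube of radius $V^{-1/2}$ around a ridge of codimension two, with the ridge running along the roughest coordinates.

The second lemma performs the sorting.

**Lemma 4.4.** *Let $k\le2V+1$ and $0<8\eta\le\tau\le1$. Suppose position $j$ carries $x_j\in[0,1]^d$, a score $v_j\in[-1,1]$, and a suitable fixed binary positional encoding. There are an attention layer with window $V$ and an FNN, with*

$$D,H,L,W,S\le\mathrm{poly}(k,\log 2V),\qquad B\lesssim\tau^{-1}\log(V/\eta),$$

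*having the following property. Whenever each of the $k$ largest scores in a window exceeds all lower-ranked scores by at least $\tau$, they output the corresponding $k$ tokens in order, with error at most $\eta$.*

For comparison, the construction of Takakura & Suzuki uses $k$ attention layers and an embedding dimension that grows like $\tau^{-2}$. The selection lemma of Nishikawa & Suzuki has a size bound that grows like $\tau^{-5}$. We need $\tau\approx\varepsilon/V$, where such costs can exceed $\mathcal K$.

## 5. Estimation Error Analysis

Define the *selection term*

$$\varepsilon_*(N,V)=\sup\{\varepsilon\le1:\ N\varepsilon\le\mathcal K(\varepsilon,V)\}.$$

**Theorem 5.1.** *Let Assumption 4.1 hold. Put $N=n$ in case (C) and $N=n(1+m/V)$ in case (T). Let $\hat F$ be an ERM estimator over the class of Theorem 4.2 with $\varepsilon=\frac12\max\{N^{-2a^\dagger/(2a^\dagger+1)},\varepsilon_*(N,V)\}$. Then*

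$$\mathcal R(\hat F,F^\circ)\lessapprox N^{-\frac{2a^\dagger}{2a^\dagger+1}}+\varepsilon_*(N,V).$$

The next theorem shows that no estimator avoids the second term.

**Theorem 5.2.** *Let the tokens be i.i.d. uniform, let $A$ be sufficiently large, and put $N=n(1+m/V)$. Then*

$$\inf_{\hat F}\sup_{F^\circ}\mathcal R(\hat F,F^\circ)\gtrapprox\varepsilon_*(N,V),$$

*with the supremum over Assumption 4.1, in each of the following situations:*

1. *case (T) with $b_{d-1}\ge2$;*
2. *case (C) with mixed $\gamma'$ and $d\ge3$;*
3. *case (C) with anisotropic $\gamma'$, $d\ge2$ and all $b_{ij}\ge2$, where $b^\dagger$ is replaced by any $b'>b^\dagger$, and $A,V$ exceed constants depending on $b'$.*

*These bounds hold even if $f$ is known and $\sigma=0$.*

*Moreover, suppose $\sigma>0$, $d\ge3$, $\gamma$ is mixed, and $a$ attains its minimum in the first $2V+1$ columns. Then the minimax risk is also $\gtrapprox(nm)^{-2a^\dagger/(2a^\dagger+1)}$.*

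The proofs are in Appendices E and F. The selection terms match for every $m$ in case (T), and for $m\le V$ in case (C). In these ranges, Theorem 5.1 is therefore minimax optimal whenever selection dominates. For bounded $m$, under the conditions of the last paragraph of Theorem 5.2, it is optimal whichever term dominates.

In case (C), the selection term is

$$\varepsilon_*=\big(V/N^{b^\dagger}\big)^{1/(b^\dagger+1)}\wedge1 .$$

Hence about $V^{1/b^\dagger}$ windows are needed, where separation gave a power of $\log V$. Even for fixed $V$, selection dominates the upper bound when $b^\dagger<2a^\dagger$.

In case (T) with all $b_c=b\ge2$, solving $N\varepsilon=\mathcal K$ gives the formula in the abstract. If $b>d\ge3$, then at fixed $N$ it decreases until $V=N^{2/(b+d-4)}$ and increases afterwards. A longer window shrinks the region on which $\mu$ must be learned, but it also narrows the gaps. The first effect stops once the region is one cell thick.

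For example, take $d=3$, $b=5$, $a^\dagger\ge3/2$ and $m=1$. Up to subpolynomial factors, the minimax risk is as follows.

| Window radius $V$ | $1$ | $n^{1/2}$ | $n^2$ | $n^5$ |
|---|---|---|---|---|
| Minimax risk | $n^{-5/8}$ | $n^{-3/4}$ | $n^{-1/2}$ | $1$ |

## 6. Conclusion

Without separation, learning where to attend is a nonparametric problem of its own, and its cost is polynomial in the window length. We have determined that cost and shown that two Transformer blocks attain it. Our lower bounds for anisotropic importance require the smoothness conditions of Theorem 5.2. We do not claim that the term for learning $f$ is sharp when $f$ is anisotropic or $m$ grows, and we do not address optimization.

## A. Auxiliary Lemmas

We use two known facts about ReLU networks with bounded weights. Multiplication on $[-1,1]^2$ can be approximated to accuracy $\eta$ with size $O(\log(1/\eta))$ (Yarotsky, 2017). A sinusoid of frequency $\nu$ on $[0,1]$ can be approximated to accuracy $\eta$ with size $O(\log^2(1/\eta)+\log\nu)$ (Elbrächter et al., 2021).

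**Lemma A.1.** *For either smoothness function in Assumption 4.1, written as $\gamma$ with parameter $a$,*

$$\sum_{\gamma(s)\ge T}2^{-\gamma(s)}\le2^{-T+o(T)}.$$

*For bounded $f$, the truncation $f_{<T}$ depends only on the $O(T^{1/\alpha})$ coordinates with $a_c<T$. An FNN with $L,\log B\le T^{O(1)}$ and $W,S\le2^{T/a^\dagger+o(T)}$ approximates it uniformly within $2^{-T}$.*

*Proof.* There are $2^{o(T)}$ indices with $\gamma(s)<T$. In the mixed case, their number is at most $2^{\eta T}\prod_c(1-2^{-\eta a_c})^{-1}$ for every $\eta>0$, and the product converges. In the anisotropic case, its logarithm is at most $\sum_c\log(1+T/a_c)$, which is $o(T)$ by dominated convergence. Summing over unit ranges of $\gamma$ gives the tail bound.

In both cases $\sum_cs_c\le\gamma(s)/a^\dagger$. Hence $f_{<T}$ has at most $2^{T/a^\dagger+o(T)}$ terms. Each is a coefficient of size $2^{O(T)}$ times a product of $O(T)$ sinusoids of frequency at most $2^{T/a^\dagger}$. Approximate each product within $2^{-CT}$ and add the results. ∎

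**Lemma A.2.** *Let $F^\circ$ and all members of $\mathcal F$ be bounded by $R$. Suppose $[m]$ splits into $K$ sets such that, for every $F\in\mathcal F$, the variables $F_j(X)-F_j^\circ(X)$ within each set are independent. Then an ERM estimator satisfies*

$$\mathcal R(\hat F,F^\circ)\le4\inf_{F\in\mathcal F}\|F-F^\circ\|^2+C\Big(\frac{K\log\mathcal N(\mathcal F,\delta)}{nm}+\delta\Big).$$

*Proof.* Put $g_{ij}=F_j(X^{(i)})-F_j^\circ(X^{(i)})$ and $Z_{ij}(F)=\frac14\mathbb Eg_{ij}^2-g_{ij}^2+2\xi_j^{(i)}g_{ij}$. Comparing the empirical loss of $\hat F$ with that of a fixed $F$ gives

$$\tfrac14\mathcal R(\hat F,F^\circ)\le\|F-F^\circ\|^2+\mathbb E\,\frac1{nm}\sum_{i,j}Z_{ij}(\hat F).$$

Replacing $\hat F$ by a nearest element of a $\delta$-cover changes the last term by $O(\delta)$. For $\kappa=1/(4\sigma^2+2R^2)$, integrating out the noise and using $e^{-x}\le1-x/2$ on $[0,1]$ gives

$$\mathbb Ee^{\kappa Z_{ij}}\le e^{\kappa\mathbb Eg_{ij}^2/4}\,\mathbb Ee^{-\kappa g_{ij}^2/2}\le1 .$$

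Now sum $Z_{ij}$ over all $i$ and over $j$ in one of the $K$ sets. By independence and Jensen's inequality, the expected maximum of this sum over the cover is at most $\kappa^{-1}\log\mathcal N$. Adding the $K$ bounds proves the claim. ∎

**Lemma A.3.** *If a periodic function $u$ is sufficiently close in $C^2$ to $\cos2\pi y+\cos4\pi w$, then $\operatorname{area}\{|u-\lambda|\le t\}\le C\ell(t)$ for all $\lambda$ and $0<t\le1$.*

*Proof.* The eight critical points of the reference function are nondegenerate. Hence $u$ has eight critical points, and $|\nabla u|$ is at least a constant times the distance to them. The discs of radius $\sqrt t$ around them have area $O(t)$.

The points at distance between $\rho$ and $2\rho$ from the critical set are covered by $O(1)$ squares of side $c\rho$. Since the Hessian is bounded, on each square one partial derivative has absolute value $\gtrsim\rho$. Each square thus contributes area $O(\rho\cdot t/\rho)=O(t)$. There are $O(\log(e/t))$ dyadic values of $\rho$. ∎

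## B. Proof of Lemma 4.3

Write $u=(\mu_0)_{<T}$, $r=V^{-1/2}$ and $\rho=\max\{r,h_{d-1}\}$. Note that $h_1\le\dots\le h_d$. Let $Q$ be the centered box with sides $h_c'=h_c$ for $c<d$ and $h_d'=\min\{h_d,\rho\}$. All its sides are at most $\rho$.

The token density is positive, so $\sup|\delta_s(\mu_0)|\le2^{-\gamma'(s)}$. For $e\in Q$, Bernstein's inequality on the torus gives

$$|u(x+e)+u(x-e)-2u(x)|\lesssim\sum_{\gamma'(s)<T}\sum_c2^{(2-b_c)s_c}(h_c')^2 .$$

If $b_c\ge2$, the summand is at most $\rho^2$. If $b_c<2$, then $s_c<T/b_c$ bounds it by $2^{-T}\le\rho^2$. The whole sum is therefore $O(T^d\rho^2)$.

Consequently, if $u(x)>\lambda$, at least one of $x\pm e$ has $u\ge\lambda-CT^d\rho^2$. Also $\|\mu_0-u\|_\infty\lessapprox2^{-T}\le\rho^2$. Hence, for some $t$ with $\rho^2\le t\lessapprox\rho^2$, at least half of $x+Q$ lies in $G=\{\mu_0\ge\lambda-t\}$. By (3) and the lower bound on the density,

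$$\operatorname{vol}(G)\lessapprox V^{-1}+\rho^2\le2\rho^2 .$$

Choose one such $x$ in each cell that meets $\{u>\lambda\}$. The boxes $x+Q$ have bounded overlap, because $h'_c\le h_c$. The number of these cells is thus

$$\lesssim\frac{\operatorname{vol}(G)}{\operatorname{vol}(Q)}\lessapprox\frac{\rho^2}{\min\{h_d,\rho\}\prod_{c<d}h_c}=\frac{\max\{r,h_{d-1}\}\max\{r,h_d\}}{\prod_ch_c}=\mathcal K(\varepsilon,V).\qquad∎$$

## C. Proof of Lemma 4.4

We isolate positions by residues, as in the Chinese remainder sieve for group testing (Eppstein et al., 2007). Take the first $\lceil k\log_2(2V)\rceil+1$ primes. The positional encoding consists of the constant $1$ and the indicators $1\{j\equiv\varrho\bmod q\}$, for each of these primes $q$ and each residue $\varrho$.

Let $J_1,\dots,J_k$ be the top positions in a window. The positive integer $\prod_{i'<i}|J_i-J_{i'}|$ is at most $(2V)^k$, so one of our primes does not divide it. For that prime, $J_i$ has the largest score in its residue class.

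**Attention.** Use one head for each pair $(q,\varrho)$, with logits

$$\chi\big(v_{j'}+3\cdot1\{j'\equiv\varrho\bmod q\}\big),\qquad\chi=\tau^{-1}\log(4V/\eta).$$

The head writes the weighted average $(v^h,x^h)$ of the pairs $(v_{j'},x_{j'})$ into its own empty coordinates. Call it a *copy of $i$* if this average is within $\eta$ of $(v_{J_i},x_{J_i})$.

Positions whose logit is at least $\chi\tau$ below the maximum receive total weight at most $\eta/2$. There are therefore three possibilities.

- If the class contains some $J_i$, the head is a copy of the smallest such $i$.
- If the class misses the window, the head is a copy of $1$.
- Otherwise, $v^h\le v_{J_k}-\tau+\eta$.

By the choice of primes, every $i\le k$ has a copy.

**Decoding.** Perform $k$ rounds. In each round compute

$$v^*=\max_hv^h,\qquad e_h=\min\big\{1,\big(\tfrac32+2(v^h-v^*)/\tau\big)_+\big\}.$$

Output the coordinatewise maximum of $x^h+(e_h-1)\mathbf 1$ over $h$, and replace $v^h$ by $v^h-4e_h$.

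By induction, in round $i$ the copies of $i$ have $v^h\ge v^*-\tau/4$, and all other heads have $v^h\le v^*-3\tau/4$. Thus $e_h$ is exactly the indicator of the copies of $i$. The output is within $\eta$ of $x_{J_i}$, and these copies are removed from later rounds. An FNN of the stated size computes all these operations exactly. ∎

## D. Proof of Theorem 4.2

Apply Lemma A.1 to $f$ at level $\frac12\log_2(1/\varepsilon)$. This gives an FNN $\hat f$ of size $\lessapprox\varepsilon^{-1/(2a^\dagger)}$ with $\|\hat f\circ\Pi-F_0^\circ\|_{2,P_X}^2\lessapprox\varepsilon$. It reads only the first $k\le\min\{2V+1,CT^{1/\alpha}\}$ tokens, and its Lipschitz constant is at most $(BW)^L=\exp(T^{O(1)})$.

The first block passes on $x_j$ and the encoding of Lemma 4.4. It also computes scores $v_j\in[-1,1]$ such that, for a level $\lambda\in[-1,1]$ and some $\tau$ with $2^{-T}\le\tau\lessapprox2^{-T}$,

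$$|v_j-\max\{\mu_j,\lambda\}|\le\tau\ \text{ a.s.},\qquad\mathbb P\big(\mu_{(\min\{k+1,2V+1\})}<\lambda\big)\le\varepsilon.\tag{4}$$

Clipping to $[-1,1]$ does not increase the error. By Lemma A.1, it suffices to approximate $\max\{u,\lambda\}$, where $u=(\mu_0)_{<T}$.

**Scores in case (C).** Take $\lambda=-1$. The function $u$ uses $O(T^{1/\alpha})$ coordinates, at offsets bounded by some $U_1=2^{O(T)}$. Following Takakura & Suzuki, add $(\cos j\phi,\sin j\phi)$ to the encoding, where $\phi=2\pi/(2U_1+1)$.

The logit $\chi\cos((j'-j-o)\phi)$ is bilinear in these encodings. It is maximal at offset $o$, with margin $\gtrsim\chi/U_1^2$. So with $\log\chi=O(T)$, one head per coordinate copies the inputs of $u$ to accuracy $\exp(-T^{C})$. Lemma A.1 then gives (4) with size $\lessapprox2^{T/b^\dagger}=\mathcal K$.

**Scores in case (T).** Set the value matrices of the first attention layer to zero. Choose $\lambda$ with $\mathbb P(\mu_0>\lambda)=\min\{1,8(k+T)/V\}$, which is possible by (3). Chernoff's bound gives the second part of (4).

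Let $\{\psi_z\}$ be the partition of unity by tensor products of hat functions on the grid of Lemma 4.3. Then

$$\max\{u,\lambda\}=\lambda+\sum_z\psi_z\,(u-\lambda)_+ ,$$

and by that lemma only $\lessapprox\mathcal K$ terms are not identically zero.

The degree of $u$ in coordinate $c$ is less than $1/h_c$. By Bernstein's inequality, its Taylor remainder of order $q$ on the support of $\psi_z$ is $O((2\pi d)^q/q!)$. This is at most $2^{-T}$ for some $q=O(T)$. In the rescaled local variables, which we clip to $[-1,1]$, the Taylor coefficients are bounded. Replace $u$ by this polynomial in each nonzero term. Each resulting term can be computed within $2^{-CT}$ by an FNN of size $T^{O(1)}$ with weights $2^{O(T)}$. Adding them gives (4) with size $\lessapprox\mathcal K$.

**The second block.** We may assume $3\tau\le1$, since otherwise the error bound is trivial. Consider the event that the first $\min\{k,2V\}$ gaps exceed $3\tau$ and the order statistic in (4) is at least $\lambda$. By (2) and (4), it fails with probability at most $\varepsilon+3AkV\ell(3\tau)\lessapprox\varepsilon$.

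On this event, $v$ and $\mu$ have the same top $k$ positions in the same order, and the hypothesis of Lemma 4.4 holds. Apply that lemma with $\eta=\exp(-CT^C)$, and then apply $\hat f$. The output is within $\varepsilon$ of $\hat f\circ\Pi$. Off the event, clipping bounds the error by $2R$. By shift-invariance, the same estimate holds at every position. ∎

## E. Proof of Theorem 5.1

We apply Lemma A.2 with $\delta=\varepsilon$. In case (C), split $[m]$ into singletons. In case (T), $F_j-F_j^\circ$ depends only on tokens within distance $V+1$ of $j$, so use the nonempty residue classes modulo $2V+3$. In both cases $K/(nm)\lesssim1/N$. Theorem 4.2 and (1) give

$$\mathcal R(\hat F,F^\circ)\lessapprox\varepsilon+\frac{\varepsilon^{-1/(2a^\dagger)}+\mathcal K(\varepsilon,V)}N .$$

If $\varepsilon_*<1$, the right side is $O(\varepsilon)$ by the choice of $\varepsilon$. If $\varepsilon_*=1$, the claim follows from boundedness. ∎

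## F. Proof of Theorem 5.2

Let $\varepsilon=\min\{\varepsilon_*,1/2\}$, so that $N\varepsilon\le\mathcal K(\varepsilon,V)$. Put $T=\log_2(V/\varepsilon)$ and $h_c=2^{-T/b_c}$. We prove part 1 first and then give the changes for the other parts.

**Construction.** Denote the last two coordinates of a token by $y$ and $w$. Define the *base score*

$$\mu^0=c_0(\cos2\pi y+\cos4\pi w),$$

with $c_0$ small enough that its norm and supremum are at most $1/2$. It is maximal on the two ridges $(y,w)=(0,0)$ and $(0,1/2)$.

Let $r_0=V^{-1/2}/100$. For each coordinate, choose smooth periodic bumps with values in $[0,1]$, positive on disjoint sets, and each equal to one on an interval called its *core*:

- For $c\le d-2$, split $[0,1]$ into $\lceil1/h_c\rceil$ equal intervals. Place a rescaled fixed bump on each, with the middle third as core.
- For $c\ge d-1$ with $h_c\le r_0$, do the same with $\lceil r_0/h_c\rceil$ equal subintervals of $[r_0,2r_0]$.
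- For $c\ge d-1$ with $h_c>r_0$, use one fixed cutoff, supported in $(-1/4,1/4)$ and equal to one on $[0,1/8]$. Its core is $[r_0,2r_0]$.

Let $\varphi_z$, $z\in\mathcal Z$, be the tensor products, and let $C_z$ be their cores. Then $|\mathcal Z|\asymp\mathcal K$ and $\operatorname{vol}(C_z)\asymp r_0^2/|\mathcal Z|$. For $\omega\in\{0,1\}^{\mathcal Z}$, put

$$\mu^\omega=\mu^0+\Delta g_\omega,\qquad g_\omega=\sum_z\omega_z\varphi_z,\qquad\Delta=c_12^{-T}T^{-C_1},$$

where $c_1$ is small and $C_1$ is large. Let $f$ be $c_2\cos2\pi w$ evaluated at the top token. It is admissible for small $c_2$ and is the same for all $\omega$. Write $F^\omega$ for the resulting target.

**Smoothness.** We have $\|\partial_c^qg_\omega\|_\infty\lesssim h_c^{-q}$ for each fixed $q$. The operator $\delta_s$ has $L^\infty$ norm $\lesssim\prod_c(1+s_c)$. For $s_c\ge1$, it annihilates functions of degree less than $2^{s_c-1}$ in coordinate $c$. Apply Jackson's inequality of order $q\ge2b_d$ in a coordinate attaining $\gamma'(s)$. This gives

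$$\|\delta_s(g_\omega)\|_\infty\lesssim\prod_c(1+s_c)\,2^{-2(\gamma'(s)-T)_+}.$$

Thus $\sum_s2^{\gamma'(s)}\|\delta_s(g_\omega)\|_\infty\lesssim T^{2d}2^T$, and $\mu^\omega$ lies in the unit ball for every $\theta\ge1$.

**Condition (3).** Fix all coordinates except $y,w$. Since $b_{d-1}\ge2$, the $C^2$ norm of $\Delta g_\omega$ in these two variables is $O(\Delta h_{d-1}^{-2})=O(c_1)$. Lemma A.3 gives (3) for large $A$.

**Events that depend on one bit.** Let $E_z$ be the event that the window contains positions $j\ne j'$ such that

- $x_j\in C_z$;
- $x_{j'}$ has $|w-1/2|<1/8$ and $\mu^0(x_j)<\mu^0(x_{j'})<\mu^0(x_j)+\Delta$;
- all other base scores are below $2c_0-400c_0r_0^2$.

On every core, $2c_0-\mu^0$ lies between $90c_0r_0^2$ and $395c_0r_0^2$. For small $c_1$, we also have $\Delta\le c_0r_0^2$. Given $x_j$, the second condition describes an annulus around a nondegenerate planar maximum, which has probability $\asymp\Delta$. Each remaining token violates the third condition with probability at most $100r_0^2=1/(100V)$. Different pairs $(j,j')$ give disjoint events, so

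$$\mathbb P(E_z)\gtrsim V^2\cdot\frac{r_0^2}{|\mathcal Z|}\cdot\Delta\asymp\frac{V\Delta}{|\mathcal Z|}.\tag{5}$$

The events $E_z$ are also disjoint. On $E_z$, the top position is $j$ if $\omega_z=1$ and $j'$ if $\omega_z=0$, whatever the other bits are. The two corresponding target values differ by at least $c_2$.

**Information about the bits.** Call a position *critical* if, in some window containing it, its base score is within $\Delta$ of the largest base score of the other positions.

That largest score is a running maximum of the $2V$ base scores to the left or to the right of the position. These running maxima are independent of its own base score. Their expected number of distinct values is at most $2\sum_{i\le2V}1/i$. By Lemma A.3, a position is therefore critical with probability $O(\log(2V)\,\ell(\Delta))$.

Couple two hypotheses differing only in bit $z$ by using the same inputs and noises. Suppose their top positions differ in some window. Both positions then have base score within $\Delta$ of the window's largest base score, so both are critical. At least one of them has $\varphi_z>0$.

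The total variation distance between the two data laws is thus at most $\pi_z$, the expected number of critical positions with $\varphi_z>0$ among the $n(m+2V)$ positions in labelled windows. Since the sets $\{\varphi_z>0\}$ are disjoint,

$$\sum_z\pi_z\lesssim NV\log(2V)\,\ell(\Delta)\lesssim\ell(c_1)\,N\varepsilon .$$

As $N\varepsilon\le\mathcal K\asymp|\mathcal Z|$, a small $c_1$ gives $\sum_z\pi_z\le|\mathcal Z|/2$.

**Assouad's argument.** For an estimator $\hat F$, define

$$\Lambda_z(\omega_z)=\frac1m\sum_{j=1}^m\int_{\Sigma_j^{-1}E_z}(\hat F_j-F_j^\omega)^2\,dP_X .$$

Then $\|\hat F-F^\omega\|^2\ge\sum_z\Lambda_z(\omega_z)$ and $\Lambda_z(0)+\Lambda_z(1)\ge c_2^2\,\mathbb P(E_z)/2$. Average over $\omega$, pairing hypotheses that differ in bit $z$. By (5),

$$\sup_\omega\mathcal R(\hat F,F^\omega)\gtrsim\frac{V\Delta}{|\mathcal Z|}\sum_z(1-\pi_z)_+\gtrsim V\Delta=c_1\varepsilon T^{-C_1}.$$

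This proves part 1.

**Part 2.** Let $(i_1,j_1)$ minimize $b$. Take $y,w$ to be two rows of the current token other than $i_1$, and use the fixed cutoff in both. Place $\lceil2^{T/b^\dagger}\rceil$ bumps in coordinate $(i_1,j_1)$. The function $g_\omega$ is now a product of univariate functions, so the sum bounding its mixed norm factorizes and is $O(T^22^T)$. The triples $(y_j,w_j,X_{i_1,j+j_1})$ are i.i.d. uniform, and the rest of the proof applies to them unchanged.

**Part 3.** Choose $j_0$ so that $J=[d]\times\{|j|<j_0\}$ satisfies $\sum_{c\in J}1/b_c\ge1/b'$. Take $y,w$ to be the last two rows of the token at offset $j_0$, with fixed cutoffs. For $c\in J$, place $\lceil1/h_c\rceil$ bumps inside $[1/3,2/3]$. Then $|\mathcal Z|\gtrsim(V/\varepsilon)^{1/b'}$. The smoothness estimate holds with a larger $C_1$. The base scores are still i.i.d., so the information bound is unchanged.

As before, $f$ reads row $d$ of the top token. In $E_z$, impose the first two conditions on the coordinates read by positions $j$ and $j'$. Require also $|j-j'|>2j_0$ and $X_{d,j'}\in[1/8,1/6]$. The constrained tokens are then distinct, and those other than $x_{j+j_0}$ and $x_{j'+j_0}$ automatically produce base scores at most $c_0$. Hence (5) holds for large $V$, and the two target values again differ by at least $c_2$.

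It remains to verify (2), since the perturbed scores are dependent. Suppose $j'$ and $j$ have ranks $i$ and $i+1$. Then the base score of $j'$ is within $\Delta$ of the $i$-th largest base score among positions other than $j$. Let $I_j$ be the set of positions other than $j$ with this property.

One member of $I_j$ attains that order statistic. Any other member has base score within $\Delta$ of the $i$-th or $(i-1)$-th largest base score computed without itself and $j$. Therefore $\mathbb E|I_j|\le1+CV\ell(\Delta)=O(1)$.

Now condition on everything except the two ridge coordinates read by $j$. This determines $I_j$. Since all entries of $b$ are at least $2$, each difference $\mu^\omega_j-\mu^\omega_{j'}$ is a constant plus a $C^2$-small perturbation of $\mu^0$ in these two coordinates. Lemma A.3 and a union bound over $j$ and $j'\in I_j$ give (2).

**The regression term.** Let $(i_1,j_1)$ minimize $a$, and use the importance function $\mu^0$ on two rows other than $i_1$. Then $(\Pi X)_{i_1j_1}$ is uniform. Define $T$ by $2^T=2(nm)^{a^\dagger/(2a^\dagger+1)}$, define $\Delta$ as above, and take $f=\Delta\sum_z\omega_z\varphi_z$ with $\lceil2^{T/a^\dagger}\rceil$ univariate bumps in this entry. These functions are admissible by the smoothness estimate.

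Neighboring hypotheses have Kullback–Leibler divergence $O(nm\Delta^22^{-T/a^\dagger}/\sigma^2)$, which is at most $1/2$ for small $c_1$. Assouad's lemma gives risk $\gtrsim\Delta^2\gtrapprox(nm)^{-2a^\dagger/(2a^\dagger+1)}$. ∎
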